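# Worst-Case Observability of Deep Normalized Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many input derivatives identify a deep, unmasked, single-head attention network whose parameters need not be generic. For softmax at depth $D$, Konda proved that Taylor degree $2\cdot3^{D-1}+1$ is necessary and sufficient at generic parameters. We show that no bound of order $3^D$ holds at all parameters. With three or more tokens, the worst-case degrees are $3,7,23,71,247,\ldots$ and grow as $\lambda^D$, where $\lambda=\sqrt{6+3\sqrt3}\approx3.346$. They are attained in width two by alternating rank-one and skew scores. More generally, for every analytic normalizer shared by the layers, we compute the complete effective fiber and the least identifying degree at every parameter. Under nonzero slope, the worst-case degree is also the optimal exponent of uniform stability, even among generic parameters. The same calculation gives the native Jacobian decay spectrum with no symmetric-part hypothesis.

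## 1 Introduction

When the function computed by a network determines its parameters, one can ask how closely that function must be examined. For attention, the quantities to be recovered are the *effective* parameters of Henry, Marchetti, and Kohn [5]: a combined value map and one score matrix per layer. We measure the difficulty by the *identification degree*, the least order at which the Taylor expansion at zero carries all the parameter information in the function.

A generic answer leaves two gaps. A procedure applied to an unknown network cannot assume that the network is generic. Moreover, an estimate valid at each generic parameter may deteriorate near exceptional ones.

Konda [6] proved generic identification for analytic normalizers and found the sharp generic degree, which is $2\cdot3^{D-1}+1$ for softmax. With at least three tokens, he obtained the same degree when all scores before the last are nonzero and skew, and for every nonzero first score at depth two. He left open the softmax fibers of deeper networks mixing singular skew and nonskew scores, and the exceptional fibers of zero-slope normalizers. Our main result, Theorem 3, shows that the base $3$ does not survive on the mixed prefixes. The optimal base is $\sqrt{6+3\sqrt3}$, and we find the exact worst case at each depth.

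This follows from a complete description for three or more tokens. Theorem 1 determines every effective fiber, and Theorem 2 computes every identification degree. Theorem 4 then shows that the exceptional parameters control uniform stability on the generic set.

The argument follows two statistics of the token cloud: its contrast, meaning the centered tokens, and the areas of its triangles. A rank-one layer flattens the cloud toward a line, leaving only the area produced by curvature. A skew softmax layer transmits contrast in proportion to area. Either type alone triples the order of the contrast, but in alternation they contract it faster.

## 2 Effective parameters and their fibers

Fix a depth $D\ge1$, a token count $n\ge3$, an input width $d\ge2$, and an output width $p\ge1$. The layers share a known normalizer $\phi$ that is positive, nonconstant, and real analytic near zero, with $\phi(0)=1$. Following [6], for $X=(x_1,\ldots,x_n)$ we set

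$$
S_M(X)_a=\frac{\sum_b\phi(x_a^\top Mx_b)\,x_b}{\sum_b\phi(x_a^\top Mx_b)},
\qquad
F_\eta=L\,S_{M_D}\circ\cdots\circ S_{M_1}.
\tag{1}
$$

Here $\eta=(L,M_1,\ldots,M_D)$, with $L\in\mathbb R^{p\times d}$ and $M_i\in\mathbb R^{d\times d}$. Let $\mathcal R(\eta)$ be the germ of $F_\eta$ at $X=0$.

Write $h(\sigma)=\log\phi(\sigma)=\sum_{j\ge k}h_j\sigma^j$, with $h_k\ne0$. Every normalizer lies in one of three classes:

- **Class I:** $k=1$ and $h_2=0$. This includes softmax.
- **Class II:** $k=1$ and $h_2\ne0$. This includes the normalized sigmoid.
- **Class III:** $k\ge2$. These are the zero-slope normalizers.

Put $\Gamma=\{\pm1\}$ if $\phi$ is even, and $\Gamma=\{1\}$ otherwise. Let $s$ be the index of the first zero score of $\eta$, with $s=D$ if there is none.

**Theorem 1 (All effective fibers).** If $L\ne0$, then

$$
\mathcal R^{-1}(\mathcal R(\eta))
=\{\widetilde\eta:\ \widetilde L=L,\ \ \widetilde M_i\in\Gamma M_i\ \text{ for all } i\le s\}.
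\tag{2}
$$

Class II of this statement is [6, Theorem 2(i)]. Classes I and III answer the two fiber questions above for $n\ge3$ and a shared normalizer. When $L=0$, the fiber consists of all tuples with zero readout, since $F_\eta(m,\ldots,m)=(Lm,\ldots,Lm)$.

### 2.1 Contrast and area

Define the mean, contrast, and triangle areas of a cloud by

$$
\mu(X)=\frac1n\sum_ax_a,\qquad
\delta_a=x_a-\mu(X),\qquad
\omega_{abc}=(x_b-x_a)\wedge(x_c-x_a).
$$

We describe the mechanism for softmax here and prove it in Appendices A and B. Suppose the contrast has size $\rho^\alpha$ and the areas have size $\rho^\gamma$.

The rows of the attention matrix differ through the numbers $(x_b-x_a)^\top M(x_c-x_a)$. These typically have size $\rho^{2\alpha}$, but for skew $M$ they are linear in $\omega_{abc}$ and have size $\rho^\gamma$. Areas are multiplied by $3\times3$ minors of the attention matrix. These minors typically have size $\rho^{2\gamma}$, but for rank-one $M$ they are products of two Vandermonde determinants and have size $\rho^{6\alpha}$.

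For example, alternate the scores

$$
\begin{pmatrix}1&0\\0&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\tag{3}
$$

The orders $(\alpha,\gamma)$ then run through $(1,2),(3,8),(11,24),(33,90),(123,270)$. The generic contrast orders are $1,3,9,27,81$.

The same mechanism shows that Theorem 1 can fail for layer-dependent normalizers, even when all slopes are nonzero. A layer with normalizer $1+\sigma$ and score $uv^\top$ has outputs

$$
y_a=\mu(X)+\frac{u^\top x_a}{n+(u^\top x_a)\sum_bv^\top x_b}\sum_b(v^\top x_b)\,\delta_b,
$$

which are exactly collinear. A subsequent skew softmax layer sees zero areas and makes all tokens equal. Together the two layers erase every later score, although neither does so alone.

## 3 Finite input jets at every parameter

Let $T_N(\eta)$ be the Taylor polynomial of $F_\eta$ at zero through total degree $N$. The identification degree is

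$$
N(\eta)=\min\{N:\ T_N^{-1}(T_N(\eta))=\mathcal R^{-1}(\mathcal R(\eta))\}.
$$

It equals one when $L=0$. Otherwise, we will see that it depends only on which scores are zero, skew, or of rank one.

Define integers $\alpha_i$ for $0\le i<s$, starting from $(\alpha_0,\gamma_0)=(1,2)$. In Class I, set

$$
(\alpha_i,\gamma_i)=
\begin{cases}
(3\alpha_{i-1},\ 6\alpha_{i-1}+\gamma_{i-1}),&M_i\text{ of rank one},\\
(\alpha_{i-1}+\gamma_{i-1},\ 3\gamma_{i-1}),&M_i\text{ skew},\\
(3\alpha_{i-1},\ 3\gamma_{i-1}),&\text{otherwise}.
\end{cases}
\tag{4}
$$

In Class II, use (4) up to and including the first rank-one layer, which gives $\alpha_i=3^i$ there. After that layer, set

$$
\alpha_i=\begin{cases}3\alpha_{i-1}+2,&M_i\text{ skew},\\3\alpha_{i-1},&\text{otherwise}.\end{cases}
\tag{5}
$$

In Class III, set

$$
\alpha_i=\begin{cases}(k+1)\alpha_{i-1}+k,&M_i\text{ skew},\\3\alpha_{i-1}+2k-2,&\text{otherwise}.\end{cases}
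\tag{6}
$$

Finally, let $\varsigma$ be the least odd $j$ with $h_j\ne0$, and put $\varsigma=k$ if $\phi$ is even.

**Theorem 2 (Exact identification degree).** If $L\ne0$, then $N(\eta)=\max_{i\le s}\nu_i$, where

$$
\nu_i=
\begin{cases}
2\alpha_{i-1}+2\varsigma-1,&M_i\text{ not skew},\\
(\varsigma+1)\alpha_{i-1}+\varsigma,&M_i\ne0\text{ skew},\\
(k+1)\alpha_{i-1}+k,&M_i=0.
\end{cases}
\tag{7}
$$

In particular, $N(\eta)=2\alpha_{s-1}+1$ when $k=1$.

Competing tuples are arbitrary. When no score is skew, the formula agrees with [6, Proposition C.4]. When $k=1$ and every score before the last has rank at least two, it agrees with [6, Proposition C.6]. We prove Theorems 1 and 2 together in Appendix C.

## 4 The worst-case degree

Let $N_D^*=\max_\eta N(\eta)$ be the least degree that works for all networks of depth $D$. Define

$$
(\Lambda_0,\Lambda_1,\Lambda_2,\Lambda_3)=(1,3,11,35),\qquad
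\Lambda_{j+4}=12\Lambda_{j+2}-9\Lambda_j.
\tag{8}
$$

**Theorem 3 (Sharp uniform Taylor identification).** For every $n\ge3$ and $d\ge2$:

1. In Class I,
$$
N_D^*=2\Lambda_{D-1}+1\asymp\lambda^D,\qquad\lambda=\sqrt{6+3\sqrt3}.
$$
The maximum is attained when $L\ne0$, $M_1$ has rank one, and $M_2,\ldots,M_{D-1}$ alternate between rank-one and nonzero skew scores, ending with a skew score.
2. In Class II, $N_D^*=8\cdot3^{D-2}-1$ for $D\ge2$.
3. In Class III, $N_D^*=2(\varsigma+1)(k+1)^{D-1}-1$.

| Depth $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Generic degree for $k=1$ [6] | 3 | 7 | 19 | 55 | 163 | 487 | 1459 |
| Worst case, Class II | 3 | 7 | 23 | 71 | 215 | 647 | 1943 |
| Worst case, softmax | 3 | 7 | 23 | 71 | 247 | 787 | 2755 |

Thus the generic softmax degree works for all parameters exactly when $D\le2$. After the two scores in (3), no derivative of order below $23$ depends on a third score, yet the function determines that score.

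In Class II, the theorem replaces the sufficient degree $4\cdot3^{D-1}-1$ of [6, Corollary C.2] by the optimal one. In Class III, the worst-case base $k+1$ can be arbitrarily large, while the generic base is always $3$. The proof is in Appendix D.

## 5 Uniform stability and contact spectra

The extremal networks form a null set, but they limit uniform estimates on its complement. Write $\|X\|=\max_a|x_a|$, and use operator norms for $L$ and the scores. Let $\mathcal K$ be the set of tuples with $\frac12\le\|L\|,\|M_1\|,\ldots,\|M_D\|\le2$. Define

$$
\varepsilon_D(\rho)=\inf_{\substack{\eta,\widetilde\eta\in\mathcal K\\ \eta\ne\widetilde\eta}}\ \sup_{\|X\|\le\rho}
\frac{\|F_\eta(X)-F_{\widetilde\eta}(X)\|}{\|\eta-\widetilde\eta\|},
$$

with any fixed norm on tuples.

**Theorem 4 (Optimal uniform stability).** Suppose $k=1$.

1. As $\rho\to0$, we have $\varepsilon_D(\rho)\asymp\rho^{N_D^*}$. The infimum is unchanged if all scores are required to have nonzero symmetric part.
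2. There is $\rho_0>0$, depending only on $\phi$, with the following property. At every depth there are two tuples, with all matrices of norm one and differing only in the sign of $M_D$, such that
$$
\|F_\eta(X)-F_{\widetilde\eta}(X)\|\le4\rho_0\,(\|X\|/\rho_0)^{N_D^*}
\qquad(\|X\|\le\rho_0).
$$

The two networks in part 2 realize different functions. However, with Gaussian output noise of fixed variance, an input of norm at most $\rho_0/2$ gives Kullback–Leibler divergence $O(4^{-N_D^*})$ between them. For softmax at fixed $n$, the chain rule for divergence shows that distinguishing them requires $\exp(\Omega(\lambda^D))$ such queries, even when chosen adaptively.

The orders $\alpha_i$ also give the native Jacobian spectrum. Take $p=d$ and native weights $Q_i,K_i\in\mathbb R^{d\times r_i}$ and $V_i\in\mathbb R^{d\times d}$. With $\Pi_i=V_i\cdots V_1$ and $\Pi_0=I$, the effective parameters are $M_i=\Pi_{i-1}^\top Q_iK_i^\top\Pi_{i-1}$ and $L=\Pi_D$.

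**Corollary 5.1 (Native spectrum for all full-rank factors).** Suppose $k=1$. Consider the path $Q_i=tU_i$, $K_i=tW_i$, $V_i=I$, where $U_i,W_i$ have full column rank $r_i\ge1$. Compute the orders $\alpha_i$ from the scores $U_iW_i^\top$. Fix a finite input bank whose values determine polynomials of degree at most $N_D^*$.

For small $t\ne0$, the Jacobian of the bank outputs in all native weights has $d^2$ singular values comparable to one. For each layer $i$, it has $r_i(2d-r_i)$ singular values comparable to $|t|^{2\alpha_{i-1}-1}$. All others vanish.

This removes the symmetric-part hypothesis from the case $k=1$ of [6, Theorem 4], for $n\ge3$ and a shared normalizer. The exponents change when it is removed. For the alternating softmax scores (3), they are $1,5,21,65,245$ in place of $1,5,17,53,161$. We prove both results in Appendix E.

## 6 Related work

Henry, Marchetti, and Kohn [5] determine the generic fibers of unnormalized attention and conjecture the normalized counterpart. Konda [6] proves its analytic case and is our starting point. From that paper we take the recovery of successive scores from the token mean, the polynomials denoted below by $P_j$, $C_j$, and $G_M$, and the passage from Taylor orders to native singular values. That paper also observes that skew softmax layers collapse collinear clouds, and computes exact degrees for two tokens under nonzero slope. We add the propagation of area, probes that pass through all score types, and the resulting extremal problem.

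As reported in [7], Amarel et al. announced an independent proof of softmax identification when the earlier scores are not skew. Konda [7] and Lin et al. [8] treat identification and extraction for residual decoders through expansions at large input norm.

Dong, Cordonnier, and Loukas [2] show that pure attention contracts contrast at least cubically. Our calculation gives the highest order at which nonzero scores can contract it near zero input. Small-scale expansions of kernel determinants are classical; see [1]. For superattracting germs in two complex variables, Favre and Jonsson [3] obtain quadratic-integer attraction rates, and Gignac and Ruggiero [4] obtain linear recurrences. Our weighted probes are in the spirit of their monomial valuations, although we use none of their theorems. The constant $\lambda$ is the joint spectral radius [9] of the matrices in (4).

The general fibers for layer-dependent normalizers remain open, as do the zero-slope fibers for two tokens. Our lower bounds concern inputs near zero and do not restrict recovery from large inputs.

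## A One-layer estimates

An *arc* is an analytic family of clouds $X(\rho)$ with $X(0)=0$. We write $\operatorname{ord}$ for the order of vanishing in $\rho$, and $\cdots$ for higher powers of $\rho$. Throughout this appendix, for all token indices,

$$
\operatorname{ord}x_a\ge\kappa,\qquad
\operatorname{ord}\delta_a\ge\alpha,\qquad
\operatorname{ord}\omega_{abc}\ge\gamma,\qquad 1\le\kappa\le\alpha.
$$

Outputs are convex combinations of inputs, so they inherit the first two bounds. We call the arc *aligned with shape $\tau$* if $\alpha>\kappa$ and

$$
x_a=\rho^\kappa m+\cdots,\qquad\delta_a=\rho^\alpha\tau_az+\cdots,
$$

where $\tau\in\mathbb R^n$ is nonzero and sums to zero. Put $\langle\tau^2\rangle=n^{-1}\sum_a\tau_a^2$.

For a score $M$, let $\sigma_{ab}=x_a^\top Mx_b$, let $A$ be the attention matrix, and let $y_a$ be the outputs. With $q=m^\top Mm$, define

$$
\begin{aligned}
P_j(M)&=q^{j-1}m^\top Mz,\\
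C_j(M)&=q^{j-1}z^\top Mz+(j-1)q^{j-2}(z^\top Mm)(m^\top Mz),\\
G_M(z,z')&=(z^\top Mz)(z'^\top Mz')-(z^\top Mz')(z'^\top Mz).
\end{aligned}
$$

The second term of $C_1$ is omitted. At $x=y=m$, the $y$-derivative and the mixed $x,y$-derivative of $(x^\top My)^j$ in direction $z$ are $jP_j(M)$ and $jC_j(M)$. By Cauchy–Binet, $G_M$ is a quadratic form in $z\wedge z'$.

**Lemma A.1.** If $M$ is not skew, then $C_j(M)\not\equiv0$. If $\operatorname{rank}M\ge2$, then $G_M\not\equiv0$.

*Proof.* At $z=m$ we have $C_j(M)=jq^j$, which gives the first claim.

Split $M=M^++M^-$ into symmetric and skew parts. Then $G_M=G_{M^+}+(z^\top M^-z')^2$, which settles the case $M^+=0$. Otherwise, suppose $G_M\equiv0$ and choose $z_0$ with $z_0^\top Mz_0\ne0$. The matrix $B=Mz_0z_0^\top M/(z_0^\top Mz_0)$ has rank one, and $G_M(z_0,\cdot)=0$ says that $M^+=B^+$. Since $G_B\equiv0$, the splitting formula gives $(z^\top M^-z')^2=(z^\top B^-z')^2$. Hence $M^-=\pm B^-$, so $M\in\{B,B^\top\}$ has rank one. $\square$

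### A.1 Reweighting and contrast

Let $\pi_c=1/n+O(\rho)$ be probability weights, and let $\pi'_c\propto\pi_ce^{f_c}$ with $\operatorname{ord}f_c\ge r\ge1$. Then $\pi'_c-\pi_c=n^{-1}(f_c-\sum_b\pi_bf_b)+O(\rho^{r+1})$. Both weight vectors sum to one and $\sum_c\delta_c=0$, so

$$
\sum_c(\pi'_c-\pi_c)x_c=\frac1n\sum_cf_c\delta_c+O(\rho^{r+\alpha+1}).
\tag{A.1}
$$

To compute $y_b-y_a$, apply this to rows $a$ and $b$ of $A$, with

$$
f_c=h(\sigma_{bc})-h(\sigma_{ac})-h(\sigma_{ba})+h(\sigma_{aa}).
$$

This double difference is an integral of the mixed derivative of $h(x^\top My)$ in the directions $x_b-x_a$ and $x_c-x_a$. Hence $\operatorname{ord}f_c\ge2\alpha+(2k-2)\kappa$. On an aligned arc,

$$
f_c=kh_kC_k(M)(\tau_b-\tau_a)(\tau_c-\tau_a)\,\rho^{2\alpha+(2k-2)\kappa}+\cdots.
\tag{A.2}
$$

If $M$ is skew, then $\sigma_{ab}=x_a^\top M(x_b-x_a)$ has order at least $\alpha+\kappa$. On an aligned arc its coefficient at that order is $(m^\top Mz)(\tau_b-\tau_a)$. In this case,

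$$
f_c=\sum_{j\ge k}h_j\bigl(\sigma_{bc}^j-\sigma_{ac}^j-\sigma_{ba}^j\bigr).
\tag{A.3}
$$

The $j$th term has order at least $j(\alpha+\kappa)$. The term $j=1$ equals $h_1(x_b-x_a)^\top M(x_c-x_a)$. It is linear in $\omega_{abc}$ and so has order at least $\gamma$. Substitution into (A.1) gives the following bounds.

**Lemma A.2.** The outgoing contrast has order at least $3\alpha+(2k-2)\kappa$. For skew $M$, it has order at least

$$
\alpha+\min\{\gamma,3\alpha+3\kappa\},\qquad
\alpha+\min\{\gamma,2\alpha+2\kappa\},\qquad
(k+1)\alpha+k\kappa
$$

in Classes I, II, and III, respectively.

### A.2 Area

**Lemma A.3.** Suppose $\gamma\le3\alpha$. The outgoing areas have order at least $3\gamma$, and at least $6\alpha+\gamma$ if $M$ has rank one.

Moreover, let $\mathcal D=\det[\phi(\sigma_{ab})]_{a,b\le3}$. If $\gamma<3\alpha$, then

$$
\mathcal D=h_1^2\,G_M(x_2-x_1,x_3-x_1)+O(\rho^{2\gamma+1}).
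\tag{A.4}
$$

If $M=uv^\top$, then

$$
\mathcal D=\bigl(h_1(h_2+\tfrac12h_1^2)+O(\rho)\bigr)\prod_{a<b\le3}\bigl(u^\top(x_b-x_a)\bigr)\bigl(v^\top(x_b-x_a)\bigr).
\tag{A.5}
$$

*Proof.* Area is alternating, and affine in each vertex. For increasing triples $I,J$ of token indices, we therefore have

$$
\omega_I(S_M(X))=\sum_J\det(A_{I,J})\,\omega_J(X).
\tag{A.6}
$$

Up to a unit, each minor has the form $\det[\phi(x_a^\top Mx'_b)]_{a,b\le3}$ for two triples of input tokens. Expand this determinant in the variables $x_1$, $x_1'$, $\xi_a=x_a-x_1$, and $\xi'_b=x'_b-x'_1$, where $a,b\in\{2,3\}$.

It vanishes when $\xi_2=0$ or $\xi_3=0$, and changes sign when they are exchanged. Thus every monomial has degree at least two in $\xi$, and the part of degree exactly two is linear in $\xi_2\wedge\xi_3$. The same holds for $\xi'$. Splitting according to whether each degree equals or exceeds two gives four parts, of orders at least

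$$
2\gamma,\qquad\gamma+3\alpha,\qquad\gamma+3\alpha,\qquad6\alpha.
$$

With (A.6), this gives the bound $3\gamma$. At $x_1=x'_1=0$, the determinant equals the $2\times2$ determinant $\det[\phi(\xi_a^\top M\xi'_b)-1]$. Its lowest term is $h_1^2\det[\xi_a^\top M\xi'_b]$, which proves (A.4).

If $M=uv^\top$, the determinant is an analytic function alternating in the three scalars $u^\top x_a$, and separately in the three scalars $v^\top x'_b$. It is therefore divisible by both Vandermonde determinants and has order at least $6\alpha$. By Cauchy–Binet applied to the Taylor series of $\phi$, the quotient at zero is the product of the first three Taylor coefficients of $\phi$. These are $1$, $h_1$, and $h_2+h_1^2/2$. This proves the rank-one bound and (A.5). $\square$

### A.3 Changing one score

Put $\psi_j(\tau)=n^{-2}\sum_{a,c}\tau_c(\tau_c-\tau_a)^j$. In the next lemma, zero counts as a skew score.

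**Lemma A.4.** Let $M,\widetilde M$ be scores, and take $j=k$. If $\widetilde M=-M$ and $\phi$ is not even, one may instead take $j=\varsigma$.

1. The difference $S_{\widetilde M}(X)-S_M(X)$ has order at least $2\alpha+(2j-1)\kappa$. On an aligned arc, the coefficient of its mean at that order is
$$
jh_j\langle\tau^2\rangle\bigl(P_j(\widetilde M)-P_j(M)\bigr)z.
$$
2. If both scores are skew, the order is at least $(j+1)\alpha+j\kappa$. The corresponding coefficient is
$$
h_j\psi_j(\tau)\bigl((m^\top\widetilde Mz)^j-(m^\top Mz)^j\bigr)z.
$$

*Proof.* For either choice of $j$,

$$
g(x,y):=h(x^\top\widetilde My)-h(x^\top My)=\sum_{l\ge j}h_l\bigl((x^\top\widetilde My)^l-(x^\top My)^l\bigr).
$$

Row $a$ for $\widetilde M$ is the reweighting of row $a$ for $M$ by $f_c=g(x_a,x_c)-g(x_a,x_a)$. This has order at least $\alpha+(2j-1)\kappa$, with aligned coefficient $jh_j(P_j(\widetilde M)-P_j(M))(\tau_c-\tau_a)$.

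For two skew scores, $f_c$ has order at least $j(\alpha+\kappa)$, with aligned coefficient $h_j((m^\top\widetilde Mz)^j-(m^\top Mz)^j)(\tau_c-\tau_a)^j$. In both cases, apply (A.1) and average over $a$. $\square$

## B Propagation through a prefix

Let $X^{(i)}$ be the cloud after $i$ layers. We use two kinds of input arc. A *ray* is $X=\rho Y$, with $Y$ arbitrary. Rays will show that low-degree jets miss a score.

To show that the next degree detects it, we use *probes*. Divide the tokens into consecutive clusters of sizes $1,1,n-2$ if $k$ is odd, and $1,n-1$ if $k$ is even. Token $a$ then represents cluster $a$, whose relative size we denote by $w_a$. Equal tokens remain equal under every layer.

Call a shape *admissible* if it is constant on clusters and its cluster values are distinct and nonzero. Such shapes exist, since these conditions exclude finitely many proper subspaces of the centered vectors constant on clusters. For an admissible $\tau$ and an integer $\kappa>3^D$, the probe is

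$$
x_a=\rho^\kappa m+\rho^{\kappa+1}\tau_az+\rho^{\kappa+2}\,\mathbf 1\{a\text{ is in cluster }3\}\,z'.
\tag{B.1}
$$

For three clusters, $\omega_{123}=\rho^{2\kappa+3}(\tau_2-\tau_1)\,z\wedge z'$.

The initial orders $(\kappa,\widehat\alpha_0,\widehat\gamma_0)$ are $(1,1,2)$ for rays and $(\kappa,\kappa+1,2\kappa+3)$ for probes. Define $\widehat\alpha_i,\widehat\gamma_i$ from these data by (4)–(6), with every additive constant multiplied by $\kappa$. On rays, $\widehat\alpha_i=\alpha_i$. On probes, linearity gives

$$
\widehat\alpha_i=\kappa\alpha_i+e_i,
\tag{B.2}
$$

where $e_i>0$ does not depend on $\kappa$.

**Proposition B.1.** Let $0\le i<s$.

1. On every ray and probe, the contrast of $X^{(i)}$ has order at least $\widehat\alpha_i$.
2. For $(m,z,z')$ outside a proper algebraic set independent of $\kappa$, the probe cloud $X^{(i)}$ is aligned, with contrast order $\widehat\alpha_i$, the same vectors $m,z$, and an admissible shape.

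### B.1 The order bounds

While (4) is in force, its three cases replace $3\widehat\alpha-\widehat\gamma$ by

$$
3\widehat\alpha-\widehat\gamma,\qquad3\widehat\alpha,\qquad3(3\widehat\alpha-\widehat\gamma).
$$

Hence $\widehat\gamma_i<3\widehat\alpha_i$. Before the first rank-one layer we also have

$$
\widehat\gamma_i-2\widehat\alpha_i=3^i(\widehat\gamma_0-2\widehat\alpha_0)<2\kappa.
\tag{B.3}
$$

Lemmas A.2 and A.3 now give, by induction, contrast order at least $\widehat\alpha_i$ and area order at least $\widehat\gamma_i$ wherever (4) is used.

In Class II, we claim that from the first rank-one layer onward,

$$
\operatorname{ord}\omega_{abc}(X^{(i)})\ge2\widehat\alpha_i+\widehat\gamma_0.
\tag{B.4}
$$

At that layer, this follows from $\widehat\gamma_i=2\widehat\alpha_i+\widehat\gamma_{i-1}$. At a later layer, $2\kappa\le\widehat\gamma_0\le\widehat\alpha_{i-1}$. Apply both lemmas with $\gamma=2\widehat\alpha_{i-1}+\widehat\gamma_0$. They give contrast order at least $\widehat\alpha_i$, and area order at least

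$$
6\widehat\alpha_{i-1}+3\widehat\gamma_0\ge2(3\widehat\alpha_{i-1}+2\kappa)+\widehat\gamma_0\ge2\widehat\alpha_i+\widehat\gamma_0.
$$

In Class III, Lemma A.2 alone gives the contrast bounds. This proves part 1.

### B.2 The bounds are attained

For each $i<s$, require $C_k(M_i)\ne0$ if $M_i$ is not skew, $m^\top M_iz\ne0$ if it is skew, and $G_{M_i}(z,z')\ne0$ if its rank is at least two. By Lemma A.1, this excludes a proper algebraic set. For skew $M_i$, the last condition says that $z^\top M_iz'\ne0$. All three conditions are unchanged by reversing signs of scores.

We prove part 2 by induction. In Class I, and in Class II before the first rank-one layer, we also prove

$$
\omega_{123}(X^{(i)})=\vartheta_i\,\rho^{\widehat\gamma_i}z\wedge z'+\cdots,\qquad\vartheta_i\ne0.
\tag{B.5}
$$

Both statements hold for $i=0$. The leading token term $\rho^\kappa m$ is preserved by convexity. Consider the layer $M=M_i$, with admissible incoming shape $\tau$.

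*Area.* By (A.6), the layer multiplies $\omega_{123}$ by $(w_1w_2w_3+O(\rho))\mathcal D$. If $\operatorname{rank}M\ge2$, then (A.4) shows that $\mathcal D$ has exact order $2\widehat\gamma_{i-1}$. If $M=uv^\top$ in Class I, then $(u^\top z)(v^\top z)=C_1(M)\ne0$. The cluster values of $\tau$ are distinct and $h_1^3/2\ne0$, so (A.5) gives exact order $6\widehat\alpha_{i-1}$. This propagates (B.5).

*Nonskew scores.* By (A.1) and (A.2), the outgoing shape is $kh_kC_k(M)\langle\tau^2\rangle\tau$. It is admissible and occurs at order $\widehat\alpha_i$.

For a skew score, one term of (A.3) dominates:

- In Class I it is $j=1$, since $\widehat\gamma_{i-1}<3\widehat\alpha_{i-1}$.
- In Class II before the first rank-one layer it is $j=1$, by (B.3).
- Later in Class II it is $j=2$, by (B.4) and $\widehat\gamma_0>2\kappa$.
- In Class III it is $j=k$.

In each case this term contributes to the contrast at order $\widehat\alpha_i$, and the others contribute at higher orders. It remains to compute its coefficient.

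*Skew scores with $j$ even.* Either $j=2$, or there are two clusters and every difference of shape entries is $0$ or $\pm(\tau_2-\tau_1)$. In both cases,

$$
(\tau_c-\tau_b)^j-(\tau_c-\tau_a)^j-(\tau_a-\tau_b)^j
=-2(\tau_2-\tau_1)^{j-2}(\tau_b-\tau_a)(\tau_c-\tau_a).
$$

Since $h_j(m^\top Mz)^j\ne0$, equation (A.1) shows that the outgoing shape is a nonzero multiple of $\tau$.

*Skew scores with $j$ odd.* There are three clusters, and the dominant term $h_j(\sigma_{ab}^j+\sigma_{bc}^j+\sigma_{ca}^j)$ is alternating in $a,b,c$. Let $\Omega$ be its coefficient at the relevant order for $(a,b,c)=(1,2,3)$. If $j=1$, then $\Omega=h_1\vartheta_{i-1}z^\top Mz'\ne0$. If $j\ge3$, then

$$
\Omega=h_j(m^\top Mz)^j\bigl[(\tau_2-\tau_1)^j+(\tau_3-\tau_2)^j+(\tau_1-\tau_3)^j\bigr].
$$

Up to order and a common sign, the three differences are $x,y,-(x+y)$ with $x,y>0$. Since $x^j+y^j<(x+y)^j$, again $\Omega\ne0$.

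By (A.1), the outgoing shape $\tau^+$ satisfies $\tau^+_b-\tau^+_a=\Omega w_c\tau_c$ for each cyclic permutation $(a,b,c)$ of $(1,2,3)$. Since $\tau^+$ is centered,

$$
\tau_a^+=w_b(\tau_a^+-\tau_b^+)+w_c(\tau_a^+-\tau_c^+)=\Omega\,w_bw_c(\tau_b-\tau_c).
$$

Thus nonzero incoming values give distinct outgoing values, and distinct incoming values give nonzero outgoing values. The shape $\tau^+$ is admissible, which completes the induction. $\square$

## C Proof of Theorems 1 and 2

Let $\mathcal F$ be the right side of (2), and put $N=\max_{i\le s}\nu_i$. A zero score makes all tokens equal, and every layer fixes such a cloud. Also, $S_{-M}=S_M$ for even $\phi$. Hence every tuple in $\mathcal F$ realizes $F_\eta$. We show that $T_N$ separates $\eta$ from every $\widetilde\eta\notin\mathcal F$, and that $T_{N-1}$ does not.

### C.1 Nonvanishing of the mean coefficients

For odd $j$, symmetrization gives $\psi_j(\tau)=\frac12n^{-2}\sum_{a,c}(\tau_c-\tau_a)^{j+1}>0$. For even $k$ and an admissible two-cluster shape,

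$$
\psi_k(\tau)=w_1w_2(\tau_2-\tau_1)^k(\tau_1+\tau_2)\ne0.
$$

Here we used $w_1\tau_1+w_2\tau_2=0$ and $w_1\ne w_2$, which holds because $n\ge3$.

Write $\widetilde M\sim M$ if $\widetilde M=\epsilon M$ for a sign $\epsilon$ with $\epsilon^k=1$. We claim that if $\widetilde M\not\sim M$, the coefficient in Lemma A.4 with $j=k$ is a nonzero polynomial in $m,z$. We use part 2 of that lemma for two skew scores, and part 1 otherwise.

Indeed, two real polynomials with equal $k$th powers differ by such a sign $\epsilon$. This settles the skew case. Otherwise, as in [6], suppose $P_k(\widetilde M)=P_k(M)$. Setting $z=m$ gives $m^\top\widetilde Mm=\epsilon\,m^\top Mm\not\equiv0$. Cancellation in $P_k$ then gives $\epsilon^{k-1}\widetilde M=M$, so $\widetilde M\sim M$.

### C.2 Degree $N$ suffices

Let $\widetilde\eta\notin\mathcal F$. Inputs with equal tokens determine $L$ at degree one, so assume $\widetilde L=L$. If $\phi$ is even, replace each $\widetilde M_i=-M_i$ by $M_i$. This changes neither the function nor membership in $\mathcal F$.

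Let $i_*$ be the first index $i\le s$ with $\widetilde M_i\not\sim M_i$, and put $i_*=s+1$ if there is none. Let $\mathcal I=\{i<i_*:\widetilde M_i\ne M_i\}$. For $i\in\mathcal I$ we have $\widetilde M_i=-M_i\ne0$, which can occur only if $k$ is even and $\phi$ is not.

Let $F_i$ be the network using the first $i$ scores of $\widetilde\eta$ and the remaining scores of $\eta$. Then

$$
F_{\widetilde\eta}-F_\eta=\sum_{i\in\mathcal I}(F_i-F_{i-1})+(F_{\widetilde\eta}-F_{i_*-1}).
\tag{C.1}
$$

If $i_*=s+1$, the last term vanishes and we omit it. At least one term remains, since $\widetilde\eta\notin\mathcal F$.

Evaluate the token mean of (C.1) on a probe. Each term compares two networks whose scores first differ at some layer $i\le s$. Their common prefix agrees with that of $\eta$ up to signs, so Proposition B.1 applies to it. Use Lemma A.4 at layer $i$, with $j=\varsigma$ for $i\in\mathcal I$ and $j=k$ for $i=i_*$, and call the resulting order $\ell_i$. Its coefficient is a nonzero polynomial, by Section C.1 and the oddness of $\varsigma$ when $i\in\mathcal I$. Choose $(m,z,z')$ so that Proposition B.1 holds, these finitely many polynomials are nonzero, and $Lz\ne0$.

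Later layers do not change these coefficients. For $i\in\mathcal I$, the two networks have a common suffix. Before applying $L$, the mean of its output is an analytic function with differential $\mu$ at zero. It therefore preserves the difference of means modulo $\rho^{\ell_i+1}$.

For $i=i_*$, the suffixes may differ. Comparing each of the two current scores with zero in Lemma A.4 shows that both outgoing contrasts have order at least $\ell_i$. The same comparison shows that each later layer moves the mean by $O(\rho^{2\ell_i+\kappa})$.

Thus the mean of the $i$th term has exact order $\ell_i$. By (B.2), $\ell_i=\kappa\nu+e$, where

$$
(\nu,e)=
\begin{cases}
\bigl((j+1)\alpha_{i-1}+j,\ (j+1)e_{i-1}\bigr),&M_i,\widetilde M_i\text{ both skew},\\
\bigl(2\alpha_{i-1}+2j-1,\ 2e_{i-1}\bigr),&\text{otherwise}.
\end{cases}
\tag{C.2}
$$

The first value of $\nu$ exceeds the second by $(j-1)(\alpha_{i-1}-1)\ge0$, and $k\le\varsigma$. Hence $\nu\le\nu_i\le N$ in every case.

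We claim that the pairs $(\nu,e)$ of different terms are distinct. We may assume $\mathcal I\ne\varnothing$, so $k$ is even and $\varsigma$ is odd. Induction in (6) gives $\alpha_i\equiv1\pmod4$, and hence $\nu\equiv2j+1\pmod4$. This separates the term $i_*$ from all terms in $\mathcal I$.

Now take $i<i'$ in $\mathcal I$. The sequence $e_l$ is multiplied by $k+1$ at a skew layer and by $3$ otherwise. Thus the term $i'$ has strictly larger $e$, unless $M_i$ is skew and $M_{i'}$ is not. In that remaining case, put $\theta_l=(\alpha_l+1)/e_l$. By (6), a skew layer preserves $\theta_l$, and a nonskew layer cannot decrease it because $2k-1\ge3$. The ratio $(\nu+1)/e$ equals $\theta_{i-1}$ for the term $i$. For the term $i'$ it equals

$$
\frac{\alpha_{i'-1}+\varsigma}{e_{i'-1}}>\theta_{i'-1}\ge\theta_{i-1}.
$$

This proves the claim.

For large $\kappa$, the orders $\ell_i$ are therefore distinct and all less than $\kappa(N+1)$. The mean of (C.1) has order $\min_i\ell_i<\kappa(N+1)$ along the probe. Equality of the degree-$N$ jets would force order at least $\kappa(N+1)$. Hence $T_N(\widetilde\eta)\ne T_N(\eta)$. This proves Theorem 1 and the bound $N(\eta)\le N$.

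### C.3 No lower degree suffices

Choose $i\le s$ with $\nu_i=N$, and change only $M_i$:

- If $M_i\ne0$ and $\phi$ is not even, take $\widetilde M_i=-M_i$.
- If $M_i\ne0$ and $\phi$ is even, take $\widetilde M_i=2M_i$.
- If $M_i=0$, take any nonzero skew $\widetilde M_i$.

In each case $\widetilde\eta\notin\mathcal F$, so the functions differ. On every ray, Proposition B.1(1) and Lemma A.4 show that the two outputs of layer $i$ differ by $O(\rho^N)$. The common suffix is locally Lipschitz and preserves this bound. Thus $T_{N-1}(\widetilde\eta)=T_{N-1}(\eta)$, which proves $N(\eta)=N$.

When $k=1$, all three cases of (7) equal $2\alpha_{i-1}+1$, which increases with $i$. $\square$

## D Proof of Theorem 3

### D.1 Class I

On columns $(\alpha,\gamma)^\top$, the three cases of (4) act by

$$
\mathsf R=\begin{pmatrix}3&0\\6&1\end{pmatrix},\qquad
\mathsf S=\begin{pmatrix}1&1\\0&3\end{pmatrix},\qquad 3I.
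$$

Every word in these matrices is realized by some prefix, since $d\ge2$. By Theorem 2, we must maximize $\alpha_{D-1}$.

Order vectors coordinatewise. The three matrices preserve this order. Every reachable state $\mathbf x$ satisfies $\gamma\le3\alpha$, and so $3\mathbf x\le\mathsf R\mathbf x$. Define two reachable sequences by

$$
\mathbf u_1=\mathbf v_1=(3,8)^\top,\qquad
\mathbf u_{j+1}=\mathsf S\mathbf v_j,\qquad
\mathbf v_{j+1}=\mathsf R\mathbf u_j.
$$

Their first terms are:

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathbf u_j$ | $(3,8)$ | $(11,24)$ | $(35,78)$ | $(123,270)$ |
| $\mathbf v_j$ | $(3,8)$ | $(9,26)$ | $(33,90)$ | $(105,288)$ |

Both $\mathsf{SR}$ and $\mathsf{RS}$ have trace $12$ and determinant $9$. By Cayley–Hamilton, both sequences satisfy the recurrence in (8). The table then gives

$$
\mathbf u_j-\mathbf v_j=
\begin{cases}c_j(1,-6)^\top,&j\text{ odd},\\c_j(1,-1)^\top,&j\text{ even},\end{cases}
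$$

where $(c_1,c_2,c_3,c_4)=(0,2,2,18)$ and $c_{j+4}=12c_{j+2}-9c_j$. By induction, $0\le c_j\le c_{j+2}$.

The matrix $\mathsf R$ sends the two displayed directions to $(3,0)$ and $(3,5)$. The matrix $\mathsf S$ sends them to $(-5,-18)$ and $(0,-3)$. Therefore

$$
\mathsf R\mathbf v_j\le\mathsf R\mathbf u_j=\mathbf v_{j+1},\qquad
\mathsf S\mathbf u_j\le\mathsf S\mathbf v_j=\mathbf u_{j+1}.
$$

After one layer, the state is $(3,6)$ or $(3,8)$. By induction, every state after $j\ge1$ layers is at most $\mathbf u_j$ or at most $\mathbf v_j$. Since $c_j\ge0$, the largest possible $\alpha_j$ is the first coordinate of $\mathbf u_j$. This is $\Lambda_j$, because $\Lambda_4=123$. The word defining $\mathbf u_{D-1}$ is the prefix stated in the theorem.

The roots of $x^2-12x+9$ are $6\pm3\sqrt3$, and the smaller lies in $(0,1)$. Since $\Lambda_j\ge3^j$, the larger root has a positive coefficient in both the even and the odd subsequence. Hence $\Lambda_j\asymp\lambda^j$.

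### D.2 Classes II and III

In Class II, $\alpha_1=3$ and $\alpha_i+1\le3(\alpha_{i-1}+1)$ for $i\ge2$. Equality holds for a rank-one first score followed by nonzero skew scores. Thus the largest $\alpha_{D-1}$ is $4\cdot3^{D-2}-1$, and $N_D^*=8\cdot3^{D-2}-1$.

In Class III, the skew case of (6) exceeds the other by $(k-2)(\alpha_{i-1}-1)\ge0$. Hence $\alpha_i+1\le2(k+1)^i$. By (7),

$$
\nu_i\le(\varsigma+1)(\alpha_{i-1}+1)-1\le2(\varsigma+1)(k+1)^{D-1}-1.
$$

Equality holds at $i=D$ when all scores are nonzero and skew. $\square$

## E Stability and native contact spectra

Throughout this appendix, $k=1$.

**Proposition E.1.** Suppose $L\ne0$ and $i\le s$. For every $\dot M\ne0$, the function $D_{M_i}F_\eta[\dot M]$ vanishes at $X=0$ to exact order $2\alpha_{i-1}+1$.

*Proof.* Differentiating the weights of layer $i$ gives

$$
\dot y_a=\sum_cA_{ac}\Bigl(f_c-\sum_bA_{ab}f_b\Bigr)\delta_c,\qquad
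f_c=g(x_a,x_c)-g(x_a,x_a),
$$

where now $g(x,y)=h'(x^\top M_iy)\,x^\top\dot My$. In the notation of Appendix A, $f_c$ has order at least $\alpha+\kappa$, with aligned coefficient $h_1(m^\top\dot Mz)(\tau_c-\tau_a)$. Hence $\dot y_a$ has order at least $2\alpha+\kappa$, with aligned coefficient $h_1\langle\tau^2\rangle(m^\top\dot Mz)z$. The differential of the suffix preserves this order bound and the leading mean coefficient.

Rays now show that the Taylor order is at least $2\alpha_{i-1}+1$. On a generic probe, the mean has exact order $\kappa(2\alpha_{i-1}+1)+2e_{i-1}$. For large $\kappa$ this is less than $\kappa(2\alpha_{i-1}+2)$, so the Taylor order cannot be larger. $\square$

### E.1 Proof of Theorem 4

Put $N=N_D^*$. By Theorems 1 and 2, $T_N$ is injective on $\mathcal K$. Its differential is also injective there. Indeed, a nonzero variation of $L$ has Taylor order one, and nonzero variations of the scores have the distinct orders $2\alpha_{i-1}+1\in[3,N]$.

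It follows that $\|T_N(\eta)-T_N(\widetilde\eta)\|\ge c\|\eta-\widetilde\eta\|$ on $\mathcal K$ for some $c>0$. Otherwise, compactness would give either two distinct tuples with equal jets or a unit vector in the kernel of the differential.

By equivalence of norms and rescaling, a polynomial of degree at most $N$ has supremum on $\|X\|\le\rho\le1$ at least $c'\rho^N$ times its coefficient norm. The network is jointly analytic near $\operatorname{conv}(\mathcal K)\times\{0\}$. Hence the two Taylor remainders differ by at most $C\rho^{N+1}\|\eta-\widetilde\eta\|$. For small $\rho$, we obtain $\varepsilon_D(\rho)\ge\frac12cc'\rho^N$.

For the upper bound, take an extremal tuple from Appendix D with all matrices of norm one, and reverse the sign of $M_D$. By Section C.3, the difference of the two functions vanishes to order $N$.

Choose $\rho_0$ so that $\phi$ is holomorphic near the complex disc $|\sigma|\le4\rho_0^2$, with $|\phi-1|\le1/9$ on that disc. For complex tokens of norm at most $2\rho_0$ and a score of norm one, this gives $\sum_b|A_{ab}-1/n|\le1/4$. Writing $\Delta=\max_a|\delta_a|$, we get $|y_a-\mu(X)|\le\Delta/4$. Thus each layer moves the mean by at most $\Delta/4$ and at least halves $\Delta$.

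Start from $\|X\|\le\rho_0$, so that $\Delta\le2\rho_0$. By induction, every token at every depth has norm at most $\rho_0+\frac14\sum_{j\ge0}2^{1-j}\rho_0=2\rho_0$. The difference of the two networks is therefore holomorphic and bounded by $4\rho_0$ on this complex ball. The Schwarz lemma on each complex line through zero proves part 2, and with it the upper bound in part 1.

Finally, tuples whose scores all have nonzero symmetric part are dense in $\mathcal K$. For small $\rho$, the ratio defining $\varepsilon_D(\rho)$ is continuous in pairs of distinct tuples, so restricting to this dense set leaves the infimum unchanged. $\square$

### E.2 Proof of Corollary 5.1

We follow the divided-derivative argument of [6, Appendix D], with the orders supplied by Proposition E.1. Near $V_i=I$, the matrices $\Pi_1,\ldots,\Pi_{D-1}$, $L$, $\Pi_{i-1}^\top Q_i$, and $\Pi_{i-1}^\top K_i$ are analytic coordinates. Passing to them changes singular values by bounded factors. In these coordinates, the function does not depend on $\Pi_1,\ldots,\Pi_{D-1}$.

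A factor variation $(\dot Q,\dot K)$ changes $M_i$ by $t\dot M$, where $\dot M=\dot QW_i^\top+U_i\dot K^\top$. The map to $\dot M$ has kernel $\{(U_iH,-W_iH^\top):H\in\mathbb R^{r_i\times r_i}\}$, and hence rank $r_i(2d-r_i)$.

Put $B_i=U_iW_i^\top$. The scaling identity $F_{I,t^2\mathbf B}(X)=t^{-1}F_{I,\mathbf B}(tX)$ shows that the corresponding output variation is

$$
t^{-2}D_{M_i}F_{I,\mathbf B}(tX)[\dot M].
$$

By Proposition E.1, this is divisible by $t^{2\alpha_{i-1}-1}$. At $t=0$, the quotient is a homogeneous polynomial of degree $2\alpha_{i-1}+1$ that depends injectively on $\dot M$. A variation of $L$ gives the linear function $\dot L\mu(X)\mathbf 1^\top$ at $t=0$.

These groups have distinct degrees, all at most $N_D^*$, so they remain linearly independent on the bank. On a fixed complement to the exact kernel, the Jacobian is therefore

$$
E(t)\,\operatorname{diag}\Bigl(I_{d^2},\ \bigl(t^{2\alpha_{i-1}-1}I_{r_i(2d-r_i)}\bigr)_{i=1}^D\Bigr),
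$$

where $E(t)$ is analytic and $E(0)$ is injective. The singular values of $E(t)$ stay between two positive constants for small $t$, which gives the stated spectrum. $\square$
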